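# The Crossover from Optimal Transport to Branched Optimal Transport with Random Sources and Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In branched optimal transport (BOT), moving a mass $m$ over a unit distance costs $m^\alpha$, and $\alpha=1$ gives ordinary optimal transport (OT). We ask how much branching saves for $n$ random sources and sinks in a square when $\alpha$ is close to 1. First, we show that on such instances concavity in the mass can be exchanged for concavity in the distance. Second, we determine the exact leading term of the optimal cost as $n\to\infty$ and $\alpha\to1$ at arbitrary relative speeds. It is governed by a single function of $(1-\alpha)\log n$, whose value at zero is the recently identified constant of the Ajtai–Komlós–Tusnády theorem. Finally, we prove that the saving over OT sets in with the power $3/2$ of this parameter.

## 1 Introduction

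Branched optimal transport [1, 2] rewards loads for sharing a route. As its exponent $\alpha$ runs from 0 to 1, it passes from the Euclidean Steiner tree problem to OT. Lippmann, Fita Sanmartín and Hamprecht [3] develop solvers for many sources and sinks, test them on uniformly random terminals, and suggest starting from the OT solution when $\alpha\approx1$. On such instances the two ends of the family grow at different rates. The Steiner tree has length of order $\sqrt n$ [4], whereas OT between unit masses costs of order $\sqrt{n\log n}$ [5]. How does the logarithm disappear, and how close to 1 must $\alpha$ be for the OT solution to remain good?

To be precise, let $\rho$ be a finitely supported signed measure of total mass zero. A *network* for $\rho$ is a finite family of oriented segments $e$ with flows $m_e>0$ such that $\sum_e m_e(\delta_{\mathrm{tail}(e)}-\delta_{\mathrm{head}(e)})=\rho$. The BOT cost is
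$$\mathcal C_\alpha(\rho)=\min_{\text{networks}}\ \sum_e m_e^\alpha\,|e| .$$
Overlapping segments may be allowed, since merging them does not increase the cost. In particular $\mathcal C_\alpha$ is subadditive.

Let $X_1,\dots,X_n$ be independent and uniform in $[0,1]^2$. They carry deterministic masses $q_i$, positive at sources and negative at sinks, with
$$\sum_i q_i=0,\qquad \sum_i q_i^2=n,\qquad |q_i|\le K. \tag{1}$$
The masses may depend on $n$, while $K$ is fixed. We study $B_\alpha=\mathcal C_\alpha(\sum_i q_i\delta_{X_i})$.

**Connection to random matching.** For $\alpha=1$ and $q_i=\pm1$, this is random bipartite matching. Its leading constant, $\kappa_1\approx0.8523$ in a suitable normalization, was identified on the torus by Armegioiu, Goldman, Grotto and Trevisan [6]. Huang, Wang, Wu and Meng [7] treated one sample in the square. Neither work involves branching. Aldous [8] found growth exponents for Gilbert networks with traffic between all pairs of terminals, where supply and demand do not cancel. Brancolini and Wirth [9] obtained scaling laws near the unbranched limit in a deterministic geometry. We know of no earlier sharp asymptotics for $B_\alpha$ with $0<\alpha<1$.

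Our contributions are as follows. We construct a function $\Phi$, the value of a martingale control problem, such that
$$B_\alpha\sim\sqrt{\frac{n\log n}{4\pi}}\ \Phi\Big(\frac{(1-\alpha)\log n}{2}\Big)$$
whenever $n\to\infty$ and $\alpha\to1$ (Thm. 4.4). The proof rests on a comparison between BOT and unbranched transport with a concave distance cost (Prop. 3.2). We also determine both ends of the crossover (Lem. 4.2 and Thm. 5.2):
$$\Phi(0)-\Phi(\tau)\asymp\tau^{3/2}\quad(\tau\to0),\qquad \Phi(\tau)\sim\kappa_*\tau^{-1/2}\quad(\tau\to\infty).$$
Thus the OT solution is asymptotically optimal exactly when $(1-\alpha)\log n\to0$. Beyond the crossover, the cost is asymptotic to $\kappa_*\sqrt{n/(2\pi(1-\alpha))}$.

## 2 Length scales of random BOT problems

We work at unit density. Put $L=\sqrt n$, $Q=[0,L]^2$ and $\xi=\sum_iq_i\delta_{LX_i}$, so that $\mathcal C_\alpha(\xi)=LB_\alpha$. The total variation satisfies $\|\xi\|\le n$. Write
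$$\varepsilon=1-\alpha,\qquad S=\min(\log L,\,1/\varepsilon).$$
Our asymptotic regime is $S\to\infty$. Constants $c,C>0$ may depend on $K$.

For $0\le\gamma\le\frac12$, let $c_\gamma(r)=\min(r,r^{1-\gamma})$. Then $c_\gamma(|x-y|)$ is a metric. Call $f$ *admissible* if it is 1-Lipschitz for this metric. For compactly supported $\rho$ of total mass zero, put
$$T_\gamma(\rho)=\sup_{f\text{ admissible}}\int f\,d\rho .$$
By Kantorovich–Rubinstein duality, this is the OT cost from $\rho^+$ to $\rho^-$ for the ground cost $c_\gamma$. Since $c_\gamma(u)\le r^{-\gamma}u+r^{1-\gamma}$ for all $u,r>0$,
$$T_\gamma(\rho)\le r^{-\gamma}T_0(\rho)+r^{1-\gamma}\|\rho\|,\qquad T_\gamma(\operatorname{div}j)\le T_0(\operatorname{div}j)\le\|j\|_1. \tag{2}$$

We separate scales with the Poisson flux, as is customary in random matching [10, 11]. Fix a smooth radial probability density $\eta$ supported in the unit disk, and let $\omega(u)$ be its mass within radius $u$. Put $\xi_r=\xi*(r^{-2}\eta(\cdot/r))$. For $1\le r\le R\le L$, the field
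$$G_{r,R}=\xi*g_{r,R},\qquad g_{r,R}(x)=\big(\omega(|x|/r)-\omega(|x|/R)\big)\frac{x}{2\pi|x|^2},$$
has divergence $\xi_r-\xi_R$ and is supported in a square of area $9n$. The bracket lies in $[0,1]$ and has integral $\log(R/r)$ against $d|x|/|x|$. By (1), $\mathbb E\|\xi*g\|_2^2\le n\|g\|_2^2$ for every kernel $g$. Hence
$$\mathbb E\|G_{r,R}\|_2^2\le\frac n{2\pi}\log\frac Rr,\qquad \mathbb E\|\xi_r\|\le \frac{Cn}r. \tag{3}$$

**Lemma 2.1.** *We have $T_\gamma(\xi-\xi_1)\le n$. For $1\le R\le L$,*
$$\mathbb E\,T_\gamma(\xi_R)\le CnR^{-\gamma}\big(1+\min(\log(L/R),1/\gamma)\big)^{1/2}.$$

*Proof.* Mollification at scale 1 moves mass by at most 1, which gives the first claim. By (2) and (3), for $r\le r'$,
$$\mathbb E\,T_\gamma(\xi_r-\xi_{r'})\le Cnr^{-\gamma}\big(1+\sqrt{\log(r'/r)}\big).$$
Also $\mathbb E\,T_\gamma(\xi_L)\le CL^{1-\gamma}\mathbb E\|\xi_L\|\le CnL^{-\gamma}$. Sum along the radii $\min(L,Re^{i/\gamma})$, $i\ge0$, using a single step if $\gamma=0$. ∎

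## 3 Exchanging concavity in mass for concavity in distance

A region of diameter $r$ typically has a net supply or demand of order $r$. This suggests that loads traveling a distance $r$ can be bundled into flows of size about $r$, earning the discount $r^{-\varepsilon}$. We show that this discount can be realized and that no network does substantially better.

### 3.1 Bundling long edges

The construction is a dyadic aggregation, in the spirit of Xia's irrigation bound [12]. We use the classical fact that any $N$ points of $Q$ lie on a path of length at most $CL\sqrt N$ [13]. We also use that OT between integer masses has an optimal plan made of unit shipments.

**Lemma 3.1.** *Let $\alpha\ge3/4$ and $M\ge1$. If $\rho$ is supported in $Q$, with integer atoms and total mass zero, then*
$$\mathcal C_\alpha(\rho)\le M^{-\varepsilon}\Big(T_0(\rho)+C\sqrt{nM\|\rho\|}\Big).$$

*Proof.* By rounding up, we may assume $M=2^k$. Start with $\rho_0=\rho$, and suppose that $\rho_i$ has atoms in $2^i\mathbb Z$ and $\|\rho_i\|\le\|\rho\|$. The number of atoms that are odd multiples of $2^i$ is even and at most $2^{-i}\|\rho\|$. Pair them along a short path.

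Within each pair, move mass $2^i$ in the direction that reduces the absolute value of the first atom. The result $\rho_{i+1}$ has atoms in $2^{i+1}\mathbb Z$ and no larger variation. For $\beta\in\{\alpha,1\}$, summing over $i<k$ gives
$$\mathcal C_\beta(\rho-\rho_k)\le C\sum_{i<k}2^{i(\beta-1/2)}\sqrt{n\|\rho\|}\le CM^{\beta-1/2}\sqrt{n\|\rho\|}.$$
An optimal plan for $\rho_k$ consists of shipments of size $M$. Therefore
$$\mathcal C_\alpha(\rho_k)\le M^{-\varepsilon}T_0(\rho_k)\le M^{-\varepsilon}\big(T_0(\rho)+\mathcal C_1(\rho-\rho_k)\big),$$
and subadditivity finishes the proof. ∎

Order the terminals along a path of length at most $Cn$, and carry the fractional parts of the partial sums of the $q_i$ along it. This produces an integer measure $\zeta$ with $\mathcal C_\beta(\xi-\zeta)\le Cn$ for $\beta\in\{\alpha,1\}$.

Fix $\delta\in(0,1)$, put $\gamma=(1-\delta)\varepsilon$, and take an optimal plan of unit shipments for $T_\gamma(\zeta)$. Serve shipments shorter than 1 directly. For $k\ge1$, let $\zeta_k$ be the signed measure served by the shipments of length in $[2^{k-1},2^k)$, and let $l_k$ be their total length. Then $T_0(\zeta_k)\le l_k$ and $\|\zeta_k\|\le 4\cdot2^{-k}l_k$. Lemma 3.1 with $M=2^{(1-\delta)k}$ yields
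$$\mathcal C_\alpha(\zeta_k)\le 2^{-\gamma k}l_k+C2^{-\delta k/2}\sqrt{n\,2^{-\gamma k}l_k}.$$
The term $2^{-\gamma k}l_k$ is at most the $c_\gamma$-cost of these shipments. By Cauchy–Schwarz,
$$\mathcal C_\alpha(\zeta)\le T_\gamma(\zeta)+C_\delta\sqrt{nT_\gamma(\zeta)}.$$
Lemma 2.1 gives $\mathbb E\,T_\gamma(\xi)\le C_\delta n\sqrt S$, and so
$$\mathbb E\,\mathcal C_\alpha(\xi)\le \mathbb E\,T_{(1-\delta)\varepsilon}(\xi)+C_\delta nS^{1/4}\le C_\delta n\sqrt S. \tag{4}$$

### 3.2 Sparsity of heavy edges

For the converse, we let an optimal network define a metric in which heavy edges are cheap. Such metrics are familiar from the urban planning formulation of BOT [14, 15]. The point here is that, seen from most locations, this metric is nearly as large as $c_\gamma$.

Now put $\gamma=(1+\delta)\varepsilon$ and $\Lambda=S^3$. Take $S$ so large that $\gamma\le\frac12$ and $\alpha(1+\delta)\ge1+\delta/2$. Fix an optimal network and write $\mathcal C=\mathcal C_\alpha(\xi)$. For $k\in\mathbb Z$, let $\Gamma_k$ be the union of its edges with flow greater than
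$$M_k=\big(\Lambda\max(1,2^k)\big)^{1+\delta}.$$
The length of $\Gamma_k$ is at most $\mathcal CM_k^{-\alpha}$. Let $U$ be the set of $x\in\mathbb R^2$ such that, for some $k$, the part of $\Gamma_k$ within distance $2^{k+1}$ of $x$ has length greater than $\delta2^k$. By Fubini's theorem and Markov's inequality,
$$|U|\le\frac{4\pi\mathcal C}{\delta}\sum_{k\in\mathbb Z}2^kM_k^{-\alpha}\le \frac{C_\delta\,\mathcal C}{\Lambda}. \tag{5}$$

Allow a step from $a$ to $b$ at the price $c_\gamma(|a-b|)$, or at the price $m_e^{-\varepsilon}|a-b|$ if both points lie on an edge $e$. Let $D(x,y)$ be the infimum of the prices of finite chains from $x$ to $y$. We claim that
$$D(x,y)\ge\lambda\,c_\gamma(|x-y|)\quad\text{for }x\notin U,\ y\in\mathbb R^2,\qquad \lambda=(1-\delta)\Lambda^{-\gamma}. \tag{6}$$
Indeed, let $r=|x-y|\in[2^k,2^{k+1})$. The polygon of any chain meets every circle about $x$ with radius in $(0,r)$. Steps along edges of $\Gamma_k$ together account for a set of these radii of measure at most $\delta r$. Any other step that accounts for measure $u\le r$ has length at least $u$. Its price is therefore at least
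$$\min\big(c_\gamma(u),M_k^{-\varepsilon}u\big)\ge\Lambda^{-\gamma}\,\frac{c_\gamma(r)}r\,u .$$
Summing proves (6).

For an admissible $f$, define $g(x)=\inf_y\{\lambda f(y)+D(x,y)\}$. By (6), $g=\lambda f$ outside $U$. As $g$ is 1-Lipschitz for $D$, it is finite and admissible, and
$$\int g\,d\xi\le\sum_e m_e\,m_e^{-\varepsilon}|e|=\mathcal C .$$
The function $h=(\lambda f-g)/2$ is admissible, and $\nabla h=0$ almost everywhere outside $U$. Test it against $\xi=(\xi-\xi_1)+\operatorname{div}G_{1,R}+\xi_R$ and take the supremum over $f$. This gives
$$\lambda T_\gamma(\xi)\le\mathcal C+2n+2|U|^{1/2}\|G_{1,R}\|_2+2T_\gamma(\xi_R).$$

Choose $R=\min(L,\exp(S^2))$. By (3)–(5), the third term has expectation at most $C_\delta nS^{-1/4}$. The last has expectation $O(n)$ by Lem. 2.1, because either $R=L$, or $S=1/\varepsilon$ and $R^{-\gamma}\le\exp(-S)$. Finally, $\gamma\log\Lambda\le6(\log S)/S\to0$. Together with (4), this proves the following comparison.

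**Proposition 3.2.** *For fixed $\delta\in(0,1)$ and $S\to\infty$,*
$$(1-\delta-o(1))\,\mathbb E\,T_{(1+\delta)\varepsilon}(\xi)-C_\delta n\ \le\ \mathbb E\,\mathcal C_\alpha(\xi)\ \le\ \mathbb E\,T_{(1-\delta)\varepsilon}(\xi)+C_\delta nS^{1/4}.$$

## 4 Asymptotic cost of optimal BOT solutions

### 4.1 A control problem with a moving constraint

The authors of [6] describe planar matching by martingales whose time is the logarithmic length scale. We take from them the limiting noise in scale and angle, its splitting into gradient and divergence-free parts, and the lifting of polynomials in the noise to spatial fields. Their construction is in Fourier variables, and their cost concerns only the terminal value. We need a constraint at every scale, and give a self-contained version in physical space.

Let $W$ be white noise on $[0,1]\times\mathbb S^1$ with intensity $dt\,d\vartheta/2\pi$ and natural filtration $(\mathcal F_t)$. Write $\langle\cdot\rangle$ for the angular average, $\mathbf e=(\cos\vartheta,\sin\vartheta)$, and $\star$ for rotation by $90^\circ$. Set
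$$\mathcal V=\{a\,\mathbf e+b\,{\star\mathbf e}:\ a\in\mathbb R,\ b\in L^2(\mathbb S^1),\ \langle b\rangle=0\}.$$
These are the angular profiles $v$ for which $v(\vartheta)/|x|$ is a gradient on the punctured plane. The orthogonal complement of $\mathcal V$ in $L^2(\mathbb S^1;\mathbb R^2)$ is $\star\mathcal V$.

Let $\mathcal H$ consist of the square-integrable martingales $P_t=\int_0^t\!\int v\,dW$ with predictable integrand $v_t\in\mathcal V$. We identify martingales with their terminal values. By martingale representation, the centered random vectors in $L^2(\mathcal F_1)$ form the orthogonal sum $\mathcal H\oplus\star\mathcal H$.

Let $Z\in\mathcal H$ have integrand $\mathbf e$. Then $\mathbb E[P_1\cdot Z_1]=\mathbb E\int_0^1a_t\,dt$, where $a_t$ is the radial coefficient of $v_t$.

**Definition 4.1.** For $\tau\ge0$, the *crossover function* is
$$\Phi(\tau)=\sup\big\{\mathbb E[P_1\cdot Z_1]:\ P\in\mathcal H,\ |P_t|\le e^{-\tau(1-t)}\text{ for all }t\in[0,1]\big\}.$$

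Time runs from coarse to fine scales. The process $Z$ represents the Poisson flux, and $P$ represents the gradient of an admissible function.

**Lemma 4.2.** *The function $\Phi$ is positive, continuous and nonincreasing. The function $\sqrt\tau\,\Phi(\tau)$ is nondecreasing, and its limit $\kappa_*$ satisfies $\frac{\sqrt\pi}2\Phi(0)\le\kappa_*\le\sqrt2$.*

**Proposition 4.3.** *If $R\to\infty$, $R\le L$ and $\gamma\log R\to\tau<\infty$, then*
$$\mathbb E\,T_\gamma(\xi_1-\xi_R)=\big(\Phi(\tau)+o(1)\big)\,n\sqrt{\frac{\log R}{2\pi}}.$$

The proofs are in App. B.1 and App. A, respectively.

### 4.2 The crossover law

We first show that, whenever $n\to\infty$ and $\gamma\to0$,
$$\mathbb E\,T_\gamma(\xi)\sim n\sqrt{\frac{\log L}{2\pi}}\ \Phi(\gamma\log L). \tag{7}$$
By passing to subsequences, assume that $\gamma\log L$ converges in $[0,\infty]$. If the limit is finite, use Prop. 4.3 with $R=L$. The remaining terms are $O(n)$ by Lem. 2.1.

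If the limit is infinite, fix $\tau>0$ and take $R=e^{\tau/\gamma}$. The same two results give
$$\frac{\sqrt{2\pi\gamma}}n\,\mathbb E\,T_\gamma(\xi)=\sqrt\tau\,\Phi(\tau)+O(e^{-\tau})+o(1).$$
Letting $\tau\to\infty$, we see that the left side tends to $\kappa_*$. By Lem. 4.2, this is (7).

The two monotonicities in Lem. 4.2 imply, for all $\tau\ge0$,
$$\Phi((1+\delta)\tau)\ge\frac{\Phi(\tau)}{\sqrt{1+\delta}},\qquad \Phi((1-\delta)\tau)\le\frac{\Phi(\tau)}{\sqrt{1-\delta}}.$$
The lemma also gives $\sqrt{\log L}\,\Phi(\varepsilon\log L)\asymp\sqrt S$. Inserting (7) into Prop. 3.2 and letting $\delta\to0$, we find that $\mathbb E\,\mathcal C_\alpha(\xi)$ obeys (7) with $\gamma=\varepsilon$.

It remains to bound the fluctuations. Moving terminal $i$ by a distance $u$ changes $\mathcal C_\alpha(\xi)$ by at most $|q_i|^\alpha u$. The Poincaré inequality on the cube $Q^n$ therefore gives
$$\operatorname{Var}\mathcal C_\alpha(\xi)\le\frac{L^2}{\pi^2}\sum_i|q_i|^{2\alpha}\le\frac{n^2}{\pi^2}=o(n^2S).$$
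Dividing the cost by $L$, we obtain our main result.

**Theorem 4.4.** *Along any sequence of instances satisfying (1) with $n\to\infty$ and $\alpha\to1$, $\alpha\le1$,*
$$\frac{B_\alpha}{\sqrt{\dfrac{n\log n}{4\pi}}\ \Phi\Big(\dfrac{(1-\alpha)\log n}2\Big)}\longrightarrow1\qquad\text{in }L^2.$$

A diagonal argument gives the version in which $n\to\infty$ is taken first:
$$\lim_{\alpha\uparrow1}\ \limsup_{n\to\infty}\ \Big|\sqrt{\frac{1-\alpha}n}\ \mathbb EB_\alpha-\frac{\kappa_*}{\sqrt{2\pi}}\Big|=0 .$$

**Random masses.** By homogeneity, unnormalized masses only contribute a factor $(\sum_i q_i^2/n)^{\alpha/2}$. For the random instance generator of [3], with $\alpha$ prescribed, the normalized maximum mass is bounded in probability. Conditioning on the masses shows that the theorem holds there with convergence in probability.

**The OT endpoint.** The proof of (7) uses only the variance formula, moment bounds and central limit theorem for convolutions of $\xi$, together with $\|\xi\|=O(n)$. These also hold for $\sum_i\delta_{LX_i}$ minus Lebesgue measure on $Q$. By [7, Thm. 1.1], the expected $W_1$ distance from the empirical measure to the uniform law on the unit square is asymptotic to $\kappa_1\sqrt{\log n/(4\pi n)}$. Hence $\Phi(0)=\kappa_1$. We do not use this identification below.

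## 5 Onset of the savings from branching

Expanding $m^{1-\varepsilon}$ suggests a relative saving proportional to $\varepsilon\log n$. We show that this linear term vanishes. The idea is to solve the control problem at $\tau=0$ and to stop its optimizer when it approaches the moving constraint.

The following profile is a dual form of the self-similar Monge–Ampère solutions in [6]. It is constructed in App. B.2.

**Lemma 5.1.** *There is a smooth positive radial function $u$ on the open unit disk such that $A=-D^2u$ is positive definite and $\det A=u^{-2}$. With $r=|p|$ and $\psi=-u'(r)$,*
$$u\asymp(1-r)^{3/4},\qquad\psi\asymp r(1-r)^{-1/4}.$$
*For the operator $\mathcal Lg=\frac u4\operatorname{tr}(A^{-1}D^2g)$, there are smooth functions $g_\pm\asymp1/u$ with $\mathcal Lg_-\le2g_-$ and $\mathcal Lg_+\ge2g_+$.*

### 5.1 The optimal control at $\alpha=1$

We need the physical-space counterpart of the matrix identity [6, (2.24)]. For positive definite $A$, let
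$$v_A=\frac{A^{-1}\mathbf e}{\mathbf e\cdot A^{-1}\mathbf e}.$$
This is the gradient of $\frac12\log(x\cdot A^{-1}x)$ on the unit circle, so it lies in $\mathcal V$ and has radial coefficient 1. If $v\in\mathcal V$ has radial coefficient $a$, then $v-av_A$ is tangential, while $Av_A$ is radial. The identity $\langle1/(\mathbf e\cdot A^{-1}\mathbf e)\rangle=\sqrt{\det A}$ and its derivative in $A^{-1}$ therefore give
$$\langle v\cdot Av\rangle\ge a^2\sqrt{\det A},\qquad\langle v_A\otimes v_A\rangle=\tfrac12\sqrt{\det A}\,A^{-1}, \tag{8}$$
with equality in the first relation for $v=av_A$.

Write $s=1-t$ and $V(t,p)=\sqrt s\,u(p)$, where $u=0$ on the unit circle. By (8),
$$a+\partial_tV+\tfrac12\langle v\cdot D^2V\,v\rangle\le-\frac{\sqrt s}{2u}\Big(a-\frac u{\sqrt s}\Big)^2\le0. \tag{9}$$
The left side vanishes for $v^*(t,p)=s^{-1/2}u(p)\,v_{A(p)}$.

Let $P'\in\mathcal H$ satisfy $|P'|\le1$. Apply Itô's formula to $V(t,\theta P'_t)$ and let $\theta\uparrow1$. For every stopping time $\sigma\le1$, we get
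$$\mathbb E[P'_1\cdot Z_1]\le\mathbb E\big[P'_\sigma\cdot Z_\sigma+V(\sigma,P'_\sigma)\big]. \tag{10}$$
In particular, $\Phi(0)\le u(0)$.

### 5.2 Stopping near the boundary

Let $P$ start at 0 and have integrand $v^*(t,P_t)$. For $\lambda\in(0,1)$, stop it at the first time $\sigma<1$ at which $1-|P_t|=\lambda s$, and put $\sigma=1$ if there is none. The coefficients are smooth for $t<1$ and $|p|<1$. Thus a strong solution exists up to $\sigma$, and the stopped process is a bounded martingale in $\mathcal H$. Equality in (9) gives
$$u(0)=\mathbb E\big[P_\sigma\cdot Z_\sigma+V(\sigma,P_\sigma)\big]. \tag{11}$$

By (8), the generator of $P$ is $s^{-1}\mathcal L$. Up to time $\sigma$, the processes $s^2g_\pm(P_t)$ are at most $C\lambda^{-3/4}s^{5/4}$. They are thus bounded, and tend to zero on $\{\sigma=1\}$. By Lem. 5.1, one is a supermartingale and the other a submartingale. Optional stopping yields, uniformly in $\lambda$,
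$$\mathbb E\Big[\frac{(1-\sigma)^2}{u(P_\sigma)};\ \sigma<1\Big]\asymp1 .$$
On $\{\sigma<1\}$ we have $u(P_\sigma)^2\asymp(\lambda(1-\sigma))^{3/2}$. Consequently,
$$\mathbb E\,V(\sigma,P_\sigma)\asymp\lambda^{3/2}. \tag{12}$$
For $\lambda=\tau\in(0,1)$, the stopped process is feasible in Def. 4.1, because $1-\tau s\le e^{-\tau s}$. By (11) and (12), $\Phi(\tau)\ge u(0)-C\tau^{3/2}$. This also shows that $\Phi(0)=u(0)$.

To see that no feasible control loses much less, consider
$$J_t=-\nabla V(t,P_t)=\sqrt s\,\psi(|P_t|)\,P_t/|P_t|,\qquad J_0=0.$$
Freeze $v=v^*(t,p_0)$ in (9). The left side is then maximal at $p=p_0$, so its gradient vanishes there. This says that $J$ has no drift. Up to time $\sigma$ we have $|J_t|\le C\lambda^{-1/4}s^{1/4}$, so the stopped process is a bounded martingale, with $J_\sigma=0$ on $\{\sigma=1\}$.

The integrand of $J$ is $u\,\mathbf e/(\mathbf e\cdot A^{-1}\mathbf e)$. It is radial, and its coefficient has average $u\sqrt{\det A}=1$. Hence $J_\sigma-Z_\sigma\in\star\mathcal H$, and we may replace $Z_\sigma$ by $J_\sigma$ in (10) and (11). For any $P'$ feasible for $\Phi(\tau)$, this gives
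$$u(0)-\mathbb E[P_1'\cdot Z_1]\ge\mathbb E\big[V(\sigma,P_\sigma)+(P_\sigma-P'_\sigma)\cdot J_\sigma-V(\sigma,P'_\sigma)\big]. \tag{13}$$

Let $\tau\le1$ and take $\lambda=\theta\tau$, with a small absolute constant $\theta\le1/4$. On $\{\sigma=1\}$, the bracket vanishes. Otherwise, with $s=1-\sigma$,
$$d:=1-|P_\sigma|=\theta\tau s,\qquad d':=1-|P'_\sigma|\ge1-e^{-\tau s}\ge\frac{d}{2\theta}.$$
By Lem. 5.1, if $\theta$ is small enough,
$$(P_\sigma-P'_\sigma)\cdot J_\sigma\ge c\sqrt s\,d^{-1/4}(d'-d)\ge c'\theta^{-1/4}\sqrt s\,(d')^{3/4}\ge V(\sigma,P'_\sigma).$$
The right side of (13) is then at least $c\tau^{3/2}$ by (12). We have established both bounds of the next theorem.

**Theorem 5.2.** *We have $\Phi(0)=u(0)$, and there are absolute constants $c,C>0$ with*
$$c\,\tau^{3/2}\le\Phi(0)-\Phi(\tau)\le C\tau^{3/2}\qquad(0\le\tau\le1).$$

**Corollary 5.3.** *Let $n\to\infty$ and $\alpha\to1$.*

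**(a)** *If $\frac12(1-\alpha)\log n\to\tau\le1$, the relative saving $1-B_\alpha/B_1$ converges in probability to $1-\Phi(\tau)/\Phi(0)\asymp\tau^{3/2}$.*

**(b)** *Let $\widetilde B_\alpha$ be the cost, at exponent $\alpha$, of an acyclic optimal OT plan. Then $\widetilde B_\alpha/B_\alpha\to1$ in probability if and only if $(1-\alpha)\log n\to0$.*

*Proof.* Part (a) combines Thms. 4.4 and 5.2. In (b), the plan has fewer than $n$ edges, and their flows satisfy $K^{-\varepsilon}m\le m^\alpha\le n^{2\varepsilon}m+n^{-2\alpha}$. Thus
$$K^{-\varepsilon}B_1\le\widetilde B_\alpha\le n^{2\varepsilon}B_1+o(1).$$
Now use Thm. 4.4, the monotonicity of $\Phi$, and the inequality $\Phi(\tau)<\Phi(0)$ for $\tau>0$. ∎

## 6 Conclusions

For random planar terminals, the passage from OT to BOT takes place when $1-\alpha$ is of order $1/\log n$. We determined the leading cost before, within and beyond this window as $\alpha\to1$, and showed that the savings begin with exponent $3/2$. The comparison with concave distance costs also shows that, in this regime, a linear program predicts the BOT cost to leading order.

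Our error terms are qualitative, so the results give no guarantee at a particular $n$. We have not addressed the convergence of $B_\alpha/\sqrt n$ at fixed $\alpha<1$. The constant $\kappa_*$ is characterized variationally and bounded, and its numerical value remains to be computed.

## Appendix overview

**A** passes from the control problem to spatial fields and proves Prop. 4.3.

**B** proves the properties of $\Phi$ and $u$ stated in Lems. 4.2 and 5.1.

## A From martingales to spatial fields (Proof of Prop. 4.3)

Put $\ell=\log R$ and $r(t)=R^{1-t}$, and let $t(x)=1-\log|x|/\ell$. For a random function $Y$, write
$$\mathsf E\,Y=\frac1n\,\mathbb E\int_{\mathbb R^2}Y\,dx .$$
Set $\bar G=\sqrt{2\pi/\ell}\,G_{1,R}$, so that $\mathsf E|\bar G|^2\le1$. We must show that $n^{-1}\mathbb E\,T_\gamma(\operatorname{div}\bar G)\to\Phi(\tau)$. All fields that we integrate are supported in a fixed square of area $9n$.

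Fix $N\ge1$, and put $t_j=j/N$, $r_j=r(t_j)$ and $w_j=e^{-\tau(1-t_j)}$. Then $r_j^{-\gamma}\to w_j$.

### A.1 Lifting polynomials

For $\varphi\in C_c^\infty((0,1)\times\mathbb S^1)$, define
$$\hat\varphi(x)=(2\pi\ell)^{-1/2}|x|^{-1}\varphi(t(x),\vartheta(x)).$$
This map is an $L^2$ isometry. A *polynomial* will mean a fixed polynomial in finitely many variables $W(\varphi)$. Its *lift* $F^\sharp(x)$ is obtained by replacing each $W(\varphi)$ with $(\xi*\hat\varphi)(x)$.

Since $\sum_iq_i=0$, each $(\xi*g)(x)$ can be written as a sum of independent centered variables. Rosenthal's inequality gives
$$\sup_x\|(\xi*g)(x)\|_{L^\nu(\mathbb P)}\le C_\nu(\|g\|_2+\|g\|_\infty),\qquad 2\le\nu<\infty. \tag{14}$$

**Lemma A.1.**

**(a)** *Let $F$ be a vector-valued polynomial without constant term. Let $\Theta$ be continuous and of polynomial growth, with $\Theta(0)=0$. Then $\mathsf E\,\Theta(F^\sharp)\to\mathbb E\,\Theta(F)$.*

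**(b)** *If a polynomial $F$ only involves functions supported at times in $(0,t)$, there is $\beta>0$ with $\sup_x\|\nabla F^\sharp(x)\|_{L^\nu(\mathbb P)}\le C_{F,\nu}R^{-\beta}/r(t)$.*

**(c)** *For $Z'=W(\chi\mathbf e)$ with $\chi\in C_c^\infty(0,1)$, we have $\limsup\mathsf E|\bar G-Z'^\sharp|^2\le\mathbb E|Z_1-Z'|^2$.*

*Proof.* (a) The kernels are supported within a radius $R^{1-\beta}=o(L)$, for some $\beta>0$. For $x\in Q$ farther than this from $\partial Q$, the joint law of the convolutions does not depend on $x$. Their covariances are
$$\int\hat\varphi_1\hat\varphi_2-\frac1n\int\hat\varphi_1\int\hat\varphi_2=\mathbb E[W(\varphi_1)W(\varphi_2)]+o(1).$$
Since $\|\hat\varphi\|_\infty\to0$, Lindeberg's theorem applies, and (14) gives uniform integrability. The strip within distance $R^{1-\beta}$ of $\partial Q$ has area $o(n)$. Outside $Q$ and this strip, $F^\sharp=0$.

(b) The kernels are supported in $|x|\ge R^\beta r(t)$ for some $\beta>0$, and $|\nabla\hat\varphi|\le C|x|^{-2}$. Apply (14), the product rule and Hölder's inequality.

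(c) The radial factor $\omega(r)-\omega(r/R)$ differs from $\mathbf 1_{[1,R]}(r)$ by $O(1)$ in $L^2(dr/r)$. The difference of the two kernels therefore has $L^2$ norm $\|1-\chi\|_{L^2(0,1)}+O(\ell^{-1/2})$. ∎

An *elementary term of level $j$* is a product $F\,W(\chi v)$ with $\chi\in C_c^\infty(t_{j-1},t_j)$ and smooth $v\in\mathcal V$. Here $F$ is a scalar polynomial, possibly constant, that only involves times strictly before $\operatorname{supp}\chi$. Finite sums of elementary terms are dense in $\mathcal H$. This follows from the density of simple predictable processes and of polynomials in $L^2(\mathcal F_t)$.

**Lemma A.2.** *For every finite sum $Y$ of elementary terms of level $j$, there are smooth compactly supported random functions $f$ with*
$$\mathsf E|\nabla f-Y^\sharp|^2\to0,\qquad \mathsf E f^2=o(r_{j-1}^2).$$

*Proof.* It suffices to treat $Y=F\,W(\chi v)$. Write $v=a\mathbf e+b\,{\star\mathbf e}$, and let $\tilde b$ be a periodic primitive of $b$. Define
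$$k(x)=(2\pi\ell)^{-1/2}\Big(\chi(t(x))\,\tilde b(\vartheta(x))-a\ell\int_0^{t(x)}\chi\Big).$$
This function is smooth, being constant near the origin. Differentiation gives
$$\nabla k=\widehat{\chi v}-\ell^{-1}\widehat{\chi'\tilde b\,\mathbf e}.$$
Let $t_*=\min\operatorname{supp}\chi>t_{j-1}$. Then $k$ is supported within radius $r(t_*)$, and $|k|\le C\sqrt\ell$. By (14), $\xi*k$ is $O(\sqrt\ell\,r(t_*))$ in every $L^\nu(\mathbb P)$, uniformly in $x$.

Take $f=F^\sharp\cdot(\xi*k)$. The bound on $\mathsf Ef^2$ follows. By Lem. A.1(b), $(\xi*k)\nabla F^\sharp$ is $O(\sqrt\ell R^{-\beta})$ in $L^2(\mathbb P)$, which gives the gradient estimate. ∎

### A.2 Upper bound

Define a seminorm on $L^2(\mathcal F_1;\mathbb R^2)$ by
$$\mathcal N(X)=\inf\Big\{\sum_{j=1}^Nw_j\,\mathbb E|J_j|:\ J_j\in L^2(\mathcal F_{t_j};\mathbb R^2),\ X-\sum_jJ_j\perp\mathcal H\Big\}.$$
It satisfies $\mathcal N(X)\le\mathbb E|X|$. By Hahn–Banach, there is $P_1\in L^2$ with $\mathbb E[P_1\cdot X]\le\mathcal N(X)$ for all $X$ and with equality at $Z_1$.

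Since $\mathcal N$ vanishes on $\mathcal H^\perp$, we have $P_1\in\mathcal H$. Testing with $\mathcal F_{t_j}$-measurable $X$ gives $|P_{t_j}|\le w_j$. By the martingale property, $e^{-\tau/N}P$ is feasible in Def. 4.1. Hence $\mathcal N(Z_1)\le e^{\tau/N}\Phi(\tau)$.

Choose nearly optimal $J_j$ for $\mathcal N(Z_1)$ and replace them by their odd parts under $W\mapsto-W$. This does not increase the objective. It preserves the constraint, because $Z_1$ is odd and $\mathcal H$ is invariant. Now $Z_1-\sum_jJ_j$ is centered, so it belongs to $\star\mathcal H$.

Given $\delta>0$, density lets us choose odd polynomials $J_j$ involving only times in $(0,t_j)$, a sum $Y$ of elementary terms, and $Z'$ as in Lem. A.1(c), such that
$$\sum_jw_j\mathbb E|J_j|\le e^{\tau/N}\Phi(\tau)+\delta,\qquad\|Z_1-Z'\|_{L^2}+\Big\|Z'-\sum_jJ_j-\star Y\Big\|_{L^2}\le\delta .$$
Lemmas A.1 and A.2 then give
$$\bar G=\sum_jJ_j^\sharp+\star\nabla f+E,\qquad\limsup\mathsf E|E|\le C\delta .$$
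The field $\star\nabla f$ has no divergence. Applying (2) to the $j$-th term with $r=r_j\ge1$, we get
$$T_\gamma(\operatorname{div}\bar G)\le\sum_j\Big(r_j^{-\gamma}\|J_j^\sharp\|_1+r_j\|\operatorname{div}J_j^\sharp\|_1\Big)+\|E\|_1 .$$
The divergence terms have expectation $o(n)$ by Lem. A.1(b). By part (a),
$$\limsup n^{-1}\mathbb E\,T_\gamma(\operatorname{div}\bar G)\le e^{\tau/N}\Phi(\tau)+C\delta.$$
Let $\delta\to0$ and $N\to\infty$.

### A.3 Lower bound

We use a multiscale form of Lipschitz truncation by maximal functions [16]. Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Suppose that $f$ is smooth and $|\nabla f|\le w+h$, where $0\le w\le1$ and $h\ge0$. For $0<\delta<1/4$,
$$|f(x)-f(y)|\le|x-y|\Big(w+2\delta+C\delta^{-2}\big(\mathcal Mh(x)+\mathcal Mh(y)\big)\Big). \tag{15}$$
To see this, put $r=|x-y|$ and average over the paths $x\to z\to y$, with $z$ uniform in the disk of radius $\delta r$ about the midpoint. These paths have length at most $(1+2\delta)r$. The average of $\int_{[x,z]}h$ is at most
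$$C\delta^{-2}\int_{|z-x|<r}\frac{h(z)}{|z-x|}\,dz\le C\delta^{-2}r\,\mathcal Mh(x),$$
and likewise at $y$.

Let $P$ be feasible for $\Phi(\tau)$, and let $\theta>0$. Choose $Y=\sum_jY_j$, with $Y_j$ a sum of elementary terms of level $j$, such that $\|Y-P_1\|_{L^2}\le\theta$. Since $Y_1+\dots+Y_j=\mathbb E[Y\mid\mathcal F_{t_j}]$,
$$\mathbb E\big(|Y_1+\dots+Y_j|-w_j\big)_+^2\le\theta^2 .$$
Let $f_j$ be the potential of $Y_j$ from Lem. A.2. Put $f=\sum_jf_j$ and $h_j=(|\nabla(f_1+\dots+f_j)|-w_j)_+$. By Lem. A.1(a), $\limsup\mathsf Eh_j^2\le\theta^2$. Define
$$U=\bigcup_{j=1}^N\Big(\{\mathcal Mh_j>\delta^3\}\cup\{|f_j|>\delta r_{j-1}/N\}\Big).$$
The $L^2$ maximal inequality and Lem. A.2 give $\limsup n^{-1}\mathbb E|U|\le CN\delta^{-6}\theta^2$.

Take $x,y\notin U$ and put $r=|x-y|$.

- If $r<R$, choose $j$ with $r_j\le r<r_{j-1}$, or $j=N$ if $r<1$. Apply (15) to $f_1+\dots+f_j$, and bound the remaining potentials by their size. This gives $|f(x)-f(y)|\le(w_j+C\delta)r$, whereas $c_\gamma(r)\ge(w_{j-1}+o(1))r$.
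- If $r\ge R$, then $|f(x)-f(y)|\le2\delta R$, whereas $c_\gamma(r)\ge(e^{-\tau}+o(1))R$.

Thus, for large $n$, the function $f/\Lambda$ is admissible on $\mathbb R^2\setminus U$, where now $\Lambda=e^{\tau/N}+Ce^\tau\delta$. Extend it to an admissible function $g$ on $\mathbb R^2$ by McShane's formula. Then $\nabla g=\nabla f/\Lambda$ almost everywhere outside $U$. Testing with $-g$, and using $|\nabla g|\le1$ and $|\nabla f|\le1+h_N$, we obtain
$$T_\gamma(\operatorname{div}\bar G)\ge\frac1\Lambda\int\nabla f\cdot\bar G-\big(2|U|^{1/2}+\|h_N\|_2\big)\|\bar G\|_2 .$$
By Lem. A.2 and Lem. A.1(a),(c), with $Z'$ arbitrarily close to $Z_1$, we have $\mathsf E[\nabla f\cdot\bar G]\to\mathbb E[Y\cdot Z_1]$. Therefore
$$\liminf n^{-1}\mathbb E\,T_\gamma(\operatorname{div}\bar G)\ge\Lambda^{-1}\mathbb E[P_1\cdot Z_1]-C\sqrt N\delta^{-3}\theta .$$
Let $\theta\to0$, then $\delta\to0$ and $N\to\infty$, and take the supremum over $P$. ∎

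## B Properties of the functions $\Phi$ and $u$

### B.1 Proof of Lem. 4.2

Stopping $Z$ on the unit circle shows that $\Phi(0)>0$. For $\tau'\ge\tau$, rescaling a feasible control gives
$$e^{-(\tau'-\tau)}\Phi(\tau)\le\Phi(\tau')\le\Phi(\tau)\le1.$$
This proves the first assertion.

By Brownian scaling, $\sqrt\tau\,\Phi(\tau)$ is the value of the same problem on $[0,\tau]$ with the constraint $|P|\le e^{-s}$, where $s$ is the remaining time. This value is nondecreasing in $\tau$, since a control may begin by waiting at zero.

For the upper bound, let $\bar a(s)$ be the root mean square of the radial coefficient at remaining time $s$. Itô's isometry gives $\int_s^\tau\bar a^2\le e^{-2s}$. Multiply by $e^s$, integrate over $s$, and add the inequality for $s=0$. This yields $\int_0^\tau\bar a^2e^s\,ds\le2$. By Cauchy–Schwarz, the value is at most $\int_0^\tau\bar a\le\sqrt2$.

For the lower bound, take $0<s_1<\dots<s_{k+1}=\tau$. For each $i\le k$ there is a control bounded by 1 that waits until remaining time $s_i$ and earns arbitrarily close to $\Phi(0)\sqrt{s_i}$. The combination of these controls with weights $e^{-s_i}-e^{-s_{i+1}}$ is feasible. Refining the partition and letting $\tau\to\infty$ gives
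$$\kappa_*\ge\Phi(0)\int_0^\infty\sqrt s\,e^{-s}\,ds=\frac{\sqrt\pi}2\,\Phi(0).\qquad∎$$

### B.2 Proof of Lem. 5.1

**Existence.** For radial $u$, the eigenvalues of $A$ are $\psi'$ and $\psi/r$. The equation is therefore $\psi\psi'=r/u^2$. With $u(r)=\tilde u(r^2)$, it becomes
$$\tilde u'(x)=-\frac12\Big(\int_0^1\tilde u(\theta x)^{-2}\,d\theta\Big)^{1/2}.$$
Starting from $\tilde u(0)=1$, contraction gives a local solution. It is smooth by bootstrapping, and it continues as long as it stays bounded away from zero. Since $\tilde u'\le-\frac12$, the function $u$ tends to zero at a finite radius $r_0$. The equation is invariant under $u\mapsto u(r_0\,\cdot)/r_0$, so we may take $r_0=1$. Both eigenvalues of $A$ are positive.

**Boundary behavior.** The equation gives $(\psi^3)'=3r(1/u)'$. Integrating by parts,
$$y:=\frac{u\psi^3}r=3-\frac{3u(r)}r\int_0^r\frac{d\rho}{u(\rho)}<3 .$$
Since $u$ decreases to zero, dominated convergence shows that $y\to3$ as $r\to1$. Hence $(u^{4/3})'\to-\frac43\,3^{1/3}$, which gives the stated orders of $u$ and $\psi$. In particular $1/u$ is integrable, so $0<3-y\le Cu$.

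**Comparison functions.** On radial functions, $\mathcal Lg=\frac{u^3}{4r}(\psi g')'$. For radial $h$, differentiation yields
$$\mathcal L\Big(\frac hu\Big)=\frac{1+y}2\,\frac hu+\frac{u^4}{4r}\big(\psi u^{-2}h'\big)' . \tag{16}$$
Taking $h=1$ shows that $g_-=1/u$ satisfies $\mathcal Lg_-\le2g_-$.

Next, define $H$ by $H(0)=0$ and
$$\psi u^{-2}H'=\int_0^r2\rho\,u^{-5}(3-y)\,d\rho .$$
It is a smooth function of $r^2$. The bounds above give $0\le H'\le Cr(1-r)^{-1/4}$, so $H$ is bounded. For $h=e^H$ we have
$$(\psi u^{-2}h')'\ge2ru^{-5}(3-y)h.$$
By (16), the function $g_+=e^H/u\asymp1/u$ satisfies $\mathcal Lg_+\ge2g_+$. ∎
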